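\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\Cs}{C_{\mathsf{stab}}}
\newcommand{\amax}{a_{\mathsf{max}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\hT}{\widehat T}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{How large must an SPD coarse space be for an indefinite Helmholtz problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

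\begin{abstract}
We study two-level additive Schwarz preconditioners for the heterogeneous Helmholtz equation with Dirichlet boundary conditions, with coarse spaces built from symmetric positive (semi-)definite (SPD) local eigenproblems. For the $\Delta_k$-GenEO coarse space, Dolean, Fry and Langer proved robust GMRES convergence for subdomain diameters $H\lesssim k^{-1}$ and spectral thresholds $\tau\gtrsim(1+\Cs)^2k^2$. Such a threshold makes the coarse space equal to the fine space. For the same preconditioner we prove that $\tau>\rho/(1+\rho)$ suffices, where $\rho\le2+k\Cs$, with no restriction on $H$, provided that the subdomains are non-resonant and that the mesh size and overlap width are sufficiently small. The rate depends only on the overlap multiplicity and on the margin in this inequality. It sets in after $O(\log\rho)$ iterations, and after $O(1)$ iterations if $1-\tau\lesssim\rho^{-2}$. The threshold is sharp for the stability of the coarse solve. We then give a variant with SPD local solves and an overlap of logarithmically many wavelengths, which is robust for every fixed $\tau\in(\frac12,1)$. Its coarse dimension is $O(k^d)$, independently of the mesh, the contrast and $\Cs$. When the overlap has vanishing volume and $\tau$ is close to $\frac12$, this dimension is asymptotically within a factor $1+\varepsilon$ of the number of Dirichlet eigenvalues below $k^2$.
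\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper concerns the iterative solution of finite element approximations of
\begin{equation}\label{eq:pde}
-\nabla\cdot(A\nabla u)-k^2u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $\Omega\subset\mathbb R^d$, $d=2,3$. The symmetric coefficient $A$ is bounded and uniformly positive definite, and may be rough and of high contrast. We write $\Cs$ for the stability constant of \eqref{eq:pde}.

\medskip\noindent\textbf{Domain decomposition and coarse spaces.}
The theory of two-level additive Schwarz methods for indefinite problems goes back to Cai and Widlund \cite{CW}. GenEO coarse spaces \cite{Spillane} collect the eigenfunctions of local eigenproblems whose eigenvalues lie below a threshold $\tau$. They were first analysed for indefinite problems in \cite{Bootland}. Dolean, Fry and Langer \cite{DFL} introduced the $\Delta_k$-GenEO variant and proved that GMRES converges at a robust rate if
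\begin{equation}\label{eq:old}
H\lesssim k^{-1},\qquad \tau\gtrsim(1+\Cs)^2k^2,
\end{equation}
where $H$ is the subdomain diameter. Their experiments use $\tau\le0.7$ and subdomains up to four wavelengths wide. The distance between theory and practice is more than a matter of constants: under the hypotheses of their theorem, the coarse space is the whole finite element space (Remark~\ref{rem:full}).

\medskip\noindent\textbf{Thresholds below one.}
Let $\mu_j$ be the Dirichlet eigenvalues of $-\nabla\cdot(A\nabla\,\cdot)$ on $\Omega$, and put
\begin{equation}\label{eq:rho}
\rho:=\max\Bigl\{2,\ \sup_j\frac{\mu_j}{|\mu_j-k^2|}\Bigr\}\le2+k\Cs .
\end{equation}
We leave the method of \cite{DFL} unchanged and replace both conditions in \eqref{eq:old} by
\begin{equation}\label{eq:new}
\tau>\frac{\rho}{1+\rho}.
\end{equation}
We need the subdomain problems to be uniquely solvable, and the mesh size and overlap width to be sufficiently small. The latter holds on fine meshes for any fixed number of overlap layers. The right-hand side of \eqref{eq:new} is always less than one. If $\rho$ is attained at an eigenvalue $\mu_j<k^2$, the condition simply reads $\tau>\mu_j/k^2$.

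\medskip\noindent\textbf{Relation to other work.}
The $H_k$-GenEO method \cite{Hk} uses indefinite eigenproblems, which may be posed on large subdomains. Its theory again requires \eqref{eq:old}, with $H$ the diameter of the subdomains used for local solves. For absorbing boundary conditions, which we do not treat, robust hybrid methods are known whose coarse spaces come from local Helmholtz problems \cite{HuLi,Lu,Ma,Fu}. A general theory for quasi-optimal coarse spaces is given in \cite{GS}.

The closest result in spirit is due to Galkowski, Spence and Tournier \cite{GST}. For piecewise smooth coefficients and polynomial coarse spaces of degree $p$ and mesh size $H_c$, they obtain $O(\log k)$ iterations when $(kH_c)^{2p}\rho$ is small, and they give numerical evidence that this is sharp. The two regimes in Corollary~\ref{cor:main} correspond to their preasymptotic and asymptotic regimes. Our setting has a purely additive method and measurable coefficients, and we determine the exact constant.

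Several of our tools are borrowed. With thin overlap, the $\Delta_k$-GenEO space turns out to approximate the component mode synthesis space of Craig and Bampton \cite{CB}; see \cite{GHS} for such spaces in the Helmholtz setting. Condition \eqref{eq:new} is the counterpart of the eigenvalue bound of Elssel and Voss \cite{EV} for that space. We use a sign-changing test function as in $T$-coercivity \cite{Ciarlet}, and pass from resolvent bounds to polynomials as in \cite{Nev}. Section~\ref{sec:wide} uses iterated Caccioppoli inequalities as in \cite{BL,MP}, the locality of functions of an elliptic operator (cf.\ \cite{CGT}), and an inertia argument found in \cite{Wathen}.

\medskip\noindent\textbf{Contributions.} We prove the following.
\begin{itemize}
\item GMRES with $\Delta_k$-GenEO converges at a robust rate under \eqref{eq:new}, for non-resonant subdomains of any size, fine meshes and thin overlap (Theorem~\ref{thm:main}).
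\item Condition \eqref{eq:new} cannot be relaxed by any constant factor in $(1-\tau)/\tau$ without losing the stability of the coarse solve, even when $kH$ is small (Proposition~\ref{prop:sharp}).
\item A variant with wide overlap, in which all local problems are SPD, is robust for every fixed $\tau\in(\frac12,1)$ and has coarse dimension $O(k^d)$ (Theorem~\ref{thm:wide}). With suitably large subdomains, this dimension comes asymptotically within a factor $1+\varepsilon$ of a lower bound. The lower bound applies to additive methods with positive local solves whose spectrum avoids $(-\infty,0]$.
\end{itemize}
Section~\ref{sec:frame} fixes the setting. Section~\ref{sec:main} states the main theorem and develops the tools, and Section~\ref{sec:proof} contains its proof. Sections~\ref{sec:sharp} and~\ref{sec:wide} treat sharpness and the variant.

\section{Functional framework and discretisation}\label{sec:frame}

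\begin{assumption}\label{ass}
The domain $\Omega$ is a Lipschitz polygon or polyhedron contained in a cube of side one. The matrix field $A$ is measurable and symmetric, with $|\xi|^2\le A\xi\cdot\xi\le\amax|\xi|^2$. Moreover, $k\ge1$ and $k^2\ne\mu_j$ for all $j$.
\end{assumption}

All functions are real. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and set
\[
a(u,v):=\int_\Omega A\nabla u\cdot\nabla v,\qquad b(u,v):=a(u,v)-k^2(u,v),\qquad (u,v)_{1,k}:=a(u,v)+k^2(u,v).
\]
The symbols $\|\cdot\|_a$ and $\|\cdot\|_{1,k}$ denote the induced norms and also the corresponding operator norms. An additional subscript restricts the integrals to a subset. The constant $\Cs$ is defined by $\|u\|_{1,k}\le\Cs\|f\|$. Taking an eigenfunction for $f$ gives $k\le\Cs|\mu_j-k^2|$, which proves the inequality in \eqref{eq:rho}.

Unless stated otherwise, orthogonality and adjoints refer to $a$. Define the compact positive operator $G$ on $H^1_0(\Omega)$ by $a(Gu,v)=k^2(u,v)$, and put $B:=I-G$. Then $b(u,v)=a(Bu,v)$ and $\rho=\max\{2,\|B^{-1}\|_a\}$. For a closed subspace $X$, let $P_X$ be the orthogonal projector onto $X$ and put
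\[
J_X:=(I-P_XGP_X)^{-1}P_X
\]
whenever the inverse exists. The operator $J_X$ is self-adjoint, and $J_XB$ is the Galerkin projector onto $X$ for the form $b$.

Let $V^h\subset H^1_0(\Omega)$ be the Lagrange space of fixed degree on a simplicial mesh of size $h$ from a shape-regular family. Put $G_h:=P_{V^h}G|_{V^h}$, $B_h:=I-G_h$ and $\rho_h:=\max\{2,\|B_h^{-1}\|_a\}$. The matrices of $b$ and $(\cdot,\cdot)_{1,k}$ in the nodal basis are $\mathbf B$ and $\mathbf D_k$. Finally, $\cN(D,s)$ is the number of Dirichlet eigenvalues of $-\nabla\cdot(A\nabla\,\cdot)$ on an open set $D$ that are smaller than $s^2$.

\subsection{Domain decomposition framework}

Let $\Omega_1',\dots,\Omega_N'$ be a partition of $\Omega$ into Lipschitz domains that are resolved by the mesh, and let $H$ be their largest diameter. The subdomain $\Omega_i$ is obtained by adding one or more layers of elements to $\Omega_i'$. We assume that $\Omega_i$ lies within distance $\delta$ of $\Omega_i'$, and that each element lies in at most $\Lambda$ of the $\Omega_i$. The \emph{overlap} $\omega$ is the union of the elements that lie in at least two of them.

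Let $\widetilde V_i:=V^h|_{\Omega_i}$, and let $V_i$ consist of the functions in $V^h$ that vanish outside $\Omega_i$. Since $\|P_{V_i}v\|_a\le\|v\|_{a,\Omega_i}$, we have $\sum_{i\ge1}P_{V_i}\le\Lambda I$. Given a coarse space $V_0\subset V^h$, let $\mathbf E_i$ represent the inclusion $V_i\subset V^h$ and let $\mathbf B_i:=\mathbf E_i^\top\mathbf B\mathbf E_i$. The two-level preconditioner is
\begin{equation}\label{eq:prec}
\mathbf M^{-1}:=\sum_{i=0}^N\mathbf E_i\mathbf B_i^{-1}\mathbf E_i^\top .
\end{equation}
The matrix $\mathbf M^{-1}\mathbf B$ represents $T:=\sum_{i=0}^NT_i$, where $T_i:=J_{V_i}B|_{V^h}$. As in \cite{DFL}, GMRES is applied in the $\mathbf D_k$-inner product. Its residuals satisfy
\begin{equation}\label{eq:gmres}
\|\mathbf r^{(m)}\|_{\mathbf D_k}\le\|p(T)\|_{1,k}\,\|\mathbf r^{(0)}\|_{\mathbf D_k}
\end{equation}
for every real polynomial $p$ of degree at most $m$ with $p(0)=1$.

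\subsection{The $\Delta_k$-GenEO coarse space}

The operator $\Xi_i:\widetilde V_i\to V_i$ acts on nodal values. If a nodal basis function belongs to $V_i$, its coefficient is divided by the number of spaces $V_1,\dots,V_N$ containing that function. All other coefficients are set to zero. Thus $\sum_i\Xi_iv=v$ for $v\in V^h$, and $\Xi_iv=v$ on $\Omega_i\setminus\omega$. Put $c_i(u,v):=(\Xi_iu,\Xi_iv)_{1,k}$.

\begin{definition}[$\Delta_k$-GenEO coarse space \cite{DFL}]
Consider the eigenproblem
\begin{equation}\label{eq:evp}
p\in\widetilde V_i:\qquad a_{\Omega_i}(p,v)=\lambda\,c_i(p,v)\quad\text{for all }v\in\widetilde V_i .
\end{equation}
The space $V_0$ is spanned by the functions $\Xi_ip$ with $\lambda<\tau$, for $i=1,\dots,N$.
\end{definition}

Both forms are positive semi-definite. Hence $\widetilde V_i$ has a basis of eigenfunctions that is orthogonal for both, if we assign $\lambda=\infty$ to $\ker\Xi_i$. Let $\Pi_i$ retain the components with $\lambda<\tau$. For $v\in\widetilde V_i$ and $w:=v-\Pi_iv$ we then have the usual GenEO relations
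\begin{equation}\label{eq:geneo}
a_{\Omega_i}(v,w)=\|w\|_{a,\Omega_i}^2,\qquad c_i(v,w)=\|\Xi_iw\|_{1,k}^2,\qquad \tau\|\Xi_iw\|_{1,k}^2\le\|w\|_{a,\Omega_i}^2\le\|v\|_{a,\Omega_i}^2 .
\end{equation}
Consequently, every $v\in V^h$ has a decomposition
\begin{equation}\label{eq:decomp}
v=z_0+\sum_{i=1}^Ny_i,\qquad z_0\in V_0,\quad y_i:=\Xi_i(I-\Pi_i)v\in V_i,\qquad \sum_{i=1}^N\|y_i\|_{1,k}^2\le\frac\Lambda\tau\|v\|_a^2 .
\end{equation}
If $v\perp V_0$, then $\|v\|_a^2=\sum_ia(P_{V_i}v,y_i)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lions}
\sum_{i=1}^N\|P_{V_i}v\|_a^2\ge\frac\tau\Lambda\|v\|_a^2 .
\end{equation}

\begin{remark}[Large thresholds]\label{rem:full}
If $\tau>\Lambda^2$, then \eqref{eq:lions} and $\sum_iP_{V_i}\le\Lambda I$ force $v=0$, so $V_0=V^h$. The hypothesis of \cite[Theorem~3.1]{DFL} implies $\tau>256\Lambda^2(1+\Cs)^2k^2$. For $k\ge1$, the coarse solve in that theorem is therefore a solve of the full problem.
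\end{remark}

For $\tau\in(0,1)$ we define the cut-off frequency and a resolution parameter by
\begin{equation}\label{eq:eta}
K^2:=\frac{\tau}{1-\tau}\,k^2,\qquad \eta^2:=\min\Bigl\{\frac{1-\tau}{\tau},\ \frac{k^2H^2}{\pi^2}\Bigr\}.
\end{equation}
Let $V_i^\circ\subset H^1_0(\Omega_i')$ consist of the functions in $V_i$ that vanish on $\omega$. The operator $\Xi_i$ is the identity on $V_i^\circ$.

\begin{lemma}[Coarse dimension]\label{lem:dim}
If $\tau<1$, then $\dim V_0\le n_\omega+(K/\pi)^d$. Here $n_\omega$ is the sum over $i$ of the numbers of nodes of the elements in $\Omega_i\cap\omega$.
\end{lemma}

\begin{proof}
The codimensions of $V_i^\circ$ in $\widetilde V_i$ add up to at most $n_\omega$. A non-zero $v\in V_i^\circ\cap\operatorname{ran}\Pi_i$ satisfies $\|v\|_a^2<\tau\|v\|_{1,k}^2$, that is, $\|v\|_a<K\|v\|$. By the min-max principle, this intersection has dimension at most $\cN(\Omega_i',K)$. Finally, $\sum_i\cN(\Omega_i',K)\le\cN(\Omega,K)\le(K/\pi)^d$ by comparison with the Laplacian on the unit cube.
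\end{proof}

For quasi-uniform meshes and a fixed number of overlap layers, $n_\omega=O(h^{1-d})$, whereas $\dim V^h\sim h^{-d}$.

\section{Statement of the main result and theoretical tools}\label{sec:main}

\begin{theorem}[GMRES convergence with a threshold below one]\label{thm:main}
Let $\theta,\tau_0\in(0,1)$. There are constants $C\ge1$ and $q\in(0,1)$, depending only on $\theta$, $\tau_0$ and $\Lambda$, with the following property. Suppose that Assumption~\ref{ass} holds, that $k^2$ is not a Dirichlet eigenvalue of any $\Omega_i'$, that $\tau\in[\tau_0,1)$, and that
\begin{equation}\label{eq:cond}
\rho\,\eta^2\le\theta .
\end{equation}
Then there is $h_1>0$ such that, whenever $h,\delta<h_1$, the matrices $\mathbf B,\mathbf B_0,\dots,\mathbf B_N$ are invertible and
\begin{equation}\label{eq:rate}
\|T_0\|_{1,k}\le C(1+\rho\eta),\qquad \|\mathbf r^{(m)}\|_{\mathbf D_k}\le C(1+\rho\eta)\,q^m\,\|\mathbf r^{(0)}\|_{\mathbf D_k}\quad(m\ge0).
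\end{equation}
\end{theorem}

Condition \eqref{eq:new} gives \eqref{eq:cond} with $\theta=\rho(1-\tau)/\tau<1$, and one may take $\tau_0=\frac23$. The proof also applies to every subspace of $V^h$ that contains $V_0$.

\begin{corollary}[$k$-explicit conditions]\label{cor:main}
Let Assumption~\ref{ass} hold, let $k^2$ not be a Dirichlet eigenvalue of any $\Omega_i'$, and let $h$ and $\delta$ be sufficiently small. Then GMRES reduces the residual by a factor $\varepsilon\le\frac12$ in
\begin{enumerate}
\item[\textup{(i)}] $O\bigl(\log(1/\varepsilon)+\log(2+k\Cs)\bigr)$ iterations if $1-(5+2k\Cs)^{-1}\le\tau<1$;
\item[\textup{(ii)}] $O\bigl(\log(1/\varepsilon)\bigr)$ iterations if $1-(3+k\Cs)^{-2}\le\tau<1$.
\end{enumerate}
The implied constants depend only on $\Lambda$.
\end{corollary}

\begin{proof}
In both cases $\tau\ge\frac45$ and, by \eqref{eq:rho}, $\rho\eta^2\le\frac12$. In case (i) we have $\rho\eta\le\sqrt\rho$, and in case (ii) we have $\rho\eta\le1$.
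\end{proof}

\begin{remark}[Interpretation]
The constants $C$ and $q$ do not depend on $A$, $k$, $H$ or $N$, nor on how close the subdomains are to resonance. Unlike the constants in \cite{DFL}, they are not given by a formula. The bound $h_1$ does depend on the problem, the partition and $\tau$. It comes from a compactness argument, as does the mesh condition that \cite{DFL} takes from \cite{SW}. Thin overlap is an additional hypothesis; Remark~\ref{rem:any} describes what holds without it.
\end{remark}

\medskip\noindent\textbf{Roadmap of the estimates.}
Section~\ref{sec:abs} gives a convergence criterion for positive local solves. Section~\ref{sec:thin} identifies the functions that $V_0$ approximates when the overlap is thin. The proof in Section~\ref{sec:proof} combines the two and shows that the indefinite part of the local solves is removed by a quadratic factor in the residual polynomial.

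\subsection{A convergence criterion for positive local solves}\label{sec:abs}

In this subsection $V_0$ is any subspace of $V^h$, and $V_0^\perp$ is its orthogonal complement in $V^h$. We assume that $B_h$ is invertible and use the norm $\tn u^2:=a(|B_h|u,u)$, for which
\[
|b(u,v)|\le\tn u\,\tn v,\qquad \tn u\le\|u\|_{1,k}.
\]

\begin{proposition}\label{prop:abs}
Let $\beta\in(0,1)$ and $M,\kappa\ge1$, and let $S$ be self-adjoint on $V^h$. Assume that, for all $w\in V_0^\perp$,
\begin{gather}
a(B_h^{-1}w,w)\ge\beta\|w\|_a^2,\qquad a(|B_h|^{-1}w,w)\le M\|w\|_a^2,\qquad \|B_h^{-1}w\|_{1,k}\le\kappa\|w\|_a,\tag{H1}\\
a(Sw,w)\ge\beta\|w\|_a^2,\tag{H2}
\end{gather}
and that
\begin{equation}
0\le S\le MI,\qquad S^{1/2}G_hS^{1/2}\le(1-\beta)I.\tag{H3}
\end{equation}
Then $T_0$ is well defined, and $\hT:=T_0+SB_h$ has no eigenvalue in $(-\infty,0]$. Moreover, there are $C_0\ge1$, $m_0\in\mathbb N$ and real polynomials $p_j$, $j\ge1$, all depending only on $\beta$ and $M$, such that $\|T_0\|_{1,k}\le C_0\kappa$ and
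\[
\deg p_j\le m_0j,\qquad p_j(0)=1,\qquad p_j(1)=p_j(2)=0,\qquad \|p_j(\hT)\|_{1,k}\le C_0\kappa\,4^{-j}.
\]
\end{proposition}

\begin{proof}
The positive constants $c$ and $C$ below depend only on $\beta$ and $M$.

\smallskip\noindent\textit{Step 1 (Upper bounds).}
The $b$-orthogonal complement of $V_0$ is $W:=B_h^{-1}V_0^\perp$. By (H1), $b$ is positive definite on $W$. Hence $V^h=V_0\oplus W$, and $T_0$ is the projector onto $V_0$ along $W$. For $u\in V^h$ write $u_0:=T_0u$, $e:=u-u_0$ and $w:=B_he\in V_0^\perp$. Then
\begin{equation}\label{eq:e}
\tn e^2\le M\|w\|_a^2,\qquad \beta\|w\|_a^2\le b(e,e)=b(u,e)\le\tn u\,\tn e .
\end{equation}
It follows that $\|w\|_a+\tn e\le C\tn u$ and $\|e\|_{1,k}\le C\kappa\tn u$. In particular, $\|T_0\|_{1,k}\le C\kappa$.

Put $s(u):=\|S^{1/2}B_hu\|_a$. By (H3), $\|(I+G_h)^{1/2}S^{1/2}\|_a^2\le M+1$. Since $|B_h|\le I+G_h$, we obtain $s(u)\le C\tn u$ and $\|SB_hu\|_{1,k}\le Cs(u)$. As $(I-\hT)u=e-SB_hu$, this gives
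\begin{equation}\label{eq:upper}
\tn{\hT u}\le C\tn u,\qquad \|(I-\hT)u\|_{1,k}\le C\kappa\tn u .
\end{equation}

\smallskip\noindent\textit{Step 2 (Two subspaces of definite sign).}
The form $t(u,v):=b(\hT u,v)$ is symmetric, and
\[
t(u,u)=b(u_0,u_0)+s(u)^2=b(u,u)-b(e,e)+s(u)^2 .
\]
Let $X_-$ be the negative spectral subspace of $B_h$. On $X_-$ the eigenvalues $g$ of $G_h$ exceed one, so $(g-1)^2/g\le g-1$. By (H3),
\[
s(u)^2\le(1-\beta)\|G_h^{-1/2}B_hu\|_a^2\le(1-\beta)\tn u^2\qquad(u\in X_-).
\]
Since $b(e,e)\ge0$, we conclude that $b(u,u)=-\tn u^2$ and $t(u,u)\le-\beta\tn u^2$ on $X_-$.

Next let $X_+:=(V_0\cap X_-^\perp)\oplus W$. For $u\in X_+$ we have $b(u_0,u_0)=\tn{u_0}^2$. By \eqref{eq:e},
\[
b(u,u)\ge\tn{u_0}^2+\tfrac\beta M\tn e^2\ge c\tn u^2 .
\]
By \eqref{eq:e} and (H2), $\tn e\le Cs(e)\le C\bigl(s(u)+\tn{u_0}\bigr)$. Hence $t(u,u)=\tn{u_0}^2+s(u)^2\ge c\tn u^2$ on $X_+$.

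The signs show that $X_+\cap X_-=\{0\}$. Also $\dim X_+\ge\dim V^h-\dim X_-$. Therefore $V^h=X_+\oplus X_-$.

\smallskip\noindent\textit{Step 3 (Resolvent bound).}
Let $x\ge0$ and $t_x:=t+xb$, and split $u=u_++u_-$ with $u_\pm\in X_\pm$. By symmetry of $t_x$ the mixed terms cancel, and
\[
b\bigl((\hT+x)u,u_+-u_-\bigr)=t_x(u_+,u_+)-t_x(u_-,u_-)\ge c\bigl(\tn{u_+}^2+\tn{u_-}^2\bigr)\ge\tfrac c2\tn u\,\tn{u_+-u_-}.
\]
Thus $\tn{(\hT+x)^{-1}}\le C$ for all $x\ge0$.

\smallskip\noindent\textit{Step 4 (Polynomials).}
Complexify $V^h$. By Step~3, \eqref{eq:upper} and Neumann series, there are $r\in(0,1)$ and $R>1$, depending only on $\beta$ and $M$, such that $\tn{(z-\hT)^{-1}}\le C$ for all $z$ outside the interior of
\[
Z:=\bigl\{z\in\mathbb C:\ |z|\le R,\ \dist(z,(-\infty,0])\ge r\bigr\}.
\]
The set $Z$ is compact, has connected complement and does not contain $0$. Runge's theorem, applied to $1/z$, yields a polynomial $\varphi$ with $\varphi(0)=1$ and $|\varphi|\le\frac14$ on $Z$. Since $Z$ is symmetric about the real axis, we may take $\varphi$ real. Cauchy's formula on $\partial Z$ gives
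\[
\tn{(I-\tfrac12\hT)\varphi(\hT)^j}\le C4^{-j}.
\]
Set $p_j(z):=(1-z)(1-\frac z2)\varphi(z)^j$. The second bound in \eqref{eq:upper} and $\tn u\le\|u\|_{1,k}$ complete the proof.
\end{proof}

\begin{lemma}[From polynomials to GMRES]\label{lem:gm}
In the setting of Proposition~\ref{prop:abs}, let $j$ be the least integer with $2^j\ge2C_0\kappa$. Suppose that an operator $T$ on $V^h$ satisfies $\|p_j(T)-p_j(\hT)\|_{1,k}\le2^{-j-1}$, which is the case for $T=\hT$. Then GMRES for $T$ satisfies
\[
\|\mathbf r^{(m)}\|_{\mathbf D_k}\le4C_0\kappa\,2^{-m/m_0}\|\mathbf r^{(0)}\|_{\mathbf D_k}.
\]
\end{lemma}

\begin{proof}
We have $\|p_j(T)\|_{1,k}\le2^{-j}$. Apply \eqref{eq:gmres} to $p_j^n$ with $n=\lfloor m/(m_0j)\rfloor$, and note that $2^{-jn}\le2^j2^{-m/m_0}$ and $2^j\le4C_0\kappa$.
\end{proof}

\subsection{Coarse space approximation for thin overlap}\label{sec:thin}

Fix the problem, the partition and $\tau\in(0,1)$. Consider any sequence of discretisations with $h,\delta\to0$; all limits refer to this sequence. We use two standard facts.
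\begin{enumerate}
\item[(F1)] Let $X_h$ and $X$ be closed subspaces. Suppose that every element of $X$ is a strong limit of elements of $X_h$, and that all weak limit points of bounded sequences from $X_h$ lie in $X$. Then $P_{X_h}\to P_X$ strongly.
\item[(F2)] If $Y_h\to Y$ strongly, then $Y_hG^{1/2}\to YG^{1/2}$ in norm, because $G^{1/2}$ is compact. If the $Y_h$ are self-adjoint, then also $G^{1/2}Y_h\to G^{1/2}Y$ in norm.
\end{enumerate}
In particular, $\rho_h\to\rho$. Put $V_i':=H^1_0(\Omega_i')$. By density of $C_c^\infty(\Omega_i')$, every element of $V_i'$ is a strong limit of elements of $V_i^\circ$. Weak limits of elements of $V_i$ vanish outside the Lipschitz domain $\Omega_i'$ and so lie in $V_i'$. Hence $P_{V_i}\to P_{V_i'}$ strongly.

Let $L_i\subset V_i'$ be spanned by the Dirichlet eigenfunctions of $\Omega_i'$ with eigenvalues below $K^2$, and let $F_i$ be its orthogonal complement in $V_i'$. Put $L:=\bigoplus_iL_i$ and $F:=\bigoplus_iF_i$. Then
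\[
H^1_0(\Omega)=\cH\oplus L\oplus F,
\]
where $\cH$ is the space of functions orthogonal to all $V_i'$. Every Dirichlet eigenvalue of $\Omega_i'$ is at least $\pi^2/H^2$. Therefore $k\|v\|\le\eta\|v\|_a$ on $F$, that is,
\begin{equation}\label{eq:F}
\|P_FG^{1/2}\|_a\le\eta .
\end{equation}

\begin{lemma}[Approximation by the $\Delta_k$-GenEO space]\label{lem:approx}
For every $u\in\cH\oplus L$ we have $\|u-P_{V_0}u\|_a\to0$. Consequently,
\begin{equation}\label{eq:etah}
\eta_h:=\inf\bigl\{\eta'\ge0:\ k\|w\|\le\eta'\|w\|_a\text{ for all }w\in V^h,\ w\perp V_0\bigr\}
\end{equation}
satisfies $\limsup\eta_h\le\eta$.
\end{lemma}

\begin{proof}
First let $u\in\cH$, and choose $u_h\in V^h$ with $u_h\to u$. Put $w_i:=(I-\Pi_i)u_h$ and $y_i:=\Xi_iw_i$. By \eqref{eq:geneo}, $\|w_i\|_{a,\Omega_i}$ and $\|y_i\|_{1,k}$ are bounded. Since $w_i=y_i$ on $\Omega_i\setminus\omega$,
\[
\tau\|y_i\|_{1,k}^2\le a_{\Omega_i}(u_h,w_i)=a(P_{V_i}u_h,y_i)+a_{\Omega_i\cap\omega}(u_h,w_i-y_i).
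\]
The first term on the right tends to zero because $P_{V_i}u_h\to P_{V_i'}u=0$. The second tends to zero because $|\omega|\to0$ implies $\|u_h\|_{a,\omega}\to0$. Hence $u_h-\sum_iy_i\in V_0$ converges to $u$.

Now let $u\in L_i$ be an eigenfunction with eigenvalue $\nu<K^2$, so that $\lambda:=\nu/(\nu+k^2)<\tau$. Choose $u_h\in V_i^\circ$ with $u_h\to u$, and define $w_i$ and $y_i$ as before. Using \eqref{eq:geneo} and the fact that $u_h$ vanishes on $\omega$, we find
\begin{align*}
(\tau-\lambda)\|y_i\|_{1,k}^2&\le a_{\Omega_i}(u_h,w_i)-\lambda c_i(u_h,w_i)=a(u_h,y_i)-\lambda(u_h,y_i)_{1,k}\\
&=(1-\lambda)\,a\bigl(P_{V_i}(I-\nu k^{-2}G)u_h,\,y_i\bigr).
\end{align*}
This tends to zero, since $P_{V_i'}(I-\nu k^{-2}G)u=0$. Hence $u_h-y_i=\Xi_i\Pi_iu_h\in V_0$ converges to $u$.

We have shown that $(I-P_{V_0})(I-P_F)\to0$ strongly. By (F2) and \eqref{eq:F},
\[
\eta_h\le\|(I-P_{V_0})G^{1/2}\|_a\le\|(I-P_{V_0})(I-P_F)G^{1/2}\|_a+\eta\to\eta .\qedhere
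\]
\end{proof}

\section{Proof of the main result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Proposition~\ref{prop:abs} with
\[
\beta:=\min\Bigl\{\frac{1-\theta}2,\frac{\tau_0}{2\Lambda}\Bigr\},\qquad M:=2\Lambda,\qquad\kappa:=2(1+\rho\eta).
\]
These values of $\beta$ and $M$ fix $C:=8C_0$ and $q:=2^{-1/m_0}$. It suffices to show that the conclusion holds eventually along every sequence with $h,\delta\to0$. Note that $\eta^2\le\theta/2<\frac12$, because $\rho\ge2$.

\smallskip\noindent\textit{Step 1 (The coarse hypothesis).}
We have $B_h^{-1}=I+G_h^{1/2}B_h^{-1}G_h^{1/2}$ and $|B_h|^{-1}\le I+G_h|B_h|^{-1}$. Moreover, $\sqrt{g(1+g)}\le(1+2\rho_h)|1-g|$ for each eigenvalue $g$ of $G_h$. For $w\in V_0^\perp$ we have $\|G_h^{1/2}w\|_a\le\eta_h\|w\|_a$, and so
\begin{gather*}
a(B_h^{-1}w,w)\ge(1-\rho_h\eta_h^2)\|w\|_a^2,\qquad a(|B_h|^{-1}w,w)\le(1+\rho_h\eta_h^2)\|w\|_a^2,\\
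\|B_h^{-1}w\|_{1,k}\le\bigl((1+\eta_h^2)^{1/2}+(1+2\rho_h)\eta_h\bigr)\|w\|_a .
\end{gather*}
By Lemma~\ref{lem:approx} and \eqref{eq:cond}, (H1) holds eventually.

\smallskip\noindent\textit{Step 2 (Splitting the local solves).}
By (F2), $P_{V_i}GP_{V_i}\to P_{V_i'}GP_{V_i'}$ in norm. The limit does not have the eigenvalue $1$, so $\mathbf B_i$ is eventually invertible. Let $L_i^h\subset V_i$ be spanned by the eigenvectors of $P_{V_i}GP_{V_i}$ for its $\dim L_i$ largest eigenvalues, and let $F_i^h$ be its orthogonal complement in $V_i$. In the limit, these eigenvalues are separated from the rest of the spectrum. Hence $P_{L_i^h}\to P_{L_i}$ in norm and $P_{F_i^h}\to P_{F_i}$ strongly. We have $J_{V_i}=J_{L_i^h}+J_{F_i^h}$, and
\[
S_h:=\sum_{i=1}^NJ_{F_i^h}\to J_F\quad\text{strongly},\qquad R_h:=\sum_{i=1}^NJ_{L_i^h}\to J_L\quad\text{in norm}.
\]
Here we used that the spaces $V_i'$ are mutually orthogonal in both $a$ and $L^2$. Thus $T$ is the restriction to $V^h$ of
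\[
\hT+R_hB,\qquad\text{where}\quad\hT:=(J_{V_0}+S_h)B .
\]

\smallskip\noindent\textit{Step 3 (The positive part).}
We check (H2) and (H3) for $S:=S_h|_{V^h}$. By \eqref{eq:F} and (F2), eventually $\|P_{F_i^h}GP_{F_i^h}\|_a\le\frac12$. Therefore
\[
\sum_iP_{F_i^h}\le S_h\le2\sum_iP_{F_i^h}\le2\Lambda I .
\]
Furthermore,
\[
\|S^{1/2}G_hS^{1/2}\|_a=\|G^{1/2}S_hG^{1/2}\|_a\to\|G^{1/2}J_FG^{1/2}\|_a\le\frac{\eta^2}{1-\eta^2}\le\theta<1-\beta,
\]
which gives (H3). Since $L_i$ is finite-dimensional, Lemma~\ref{lem:approx} yields $\|P_{L_i^h}(I-P_{V_0})\|_a\to0$. For $w\in V_0^\perp$, inequality \eqref{eq:lions} now gives
\[
a(Sw,w)\ge\sum_i\bigl(\|P_{V_i}w\|_a^2-\|P_{L_i^h}w\|_a^2\bigr)\ge\Bigl(\frac\tau\Lambda-o(1)\Bigr)\|w\|_a^2,
\]
which gives (H2). Proposition~\ref{prop:abs} thus applies eventually. In particular, $\mathbf B_0$ is invertible, $\|T_0\|_{1,k}\le C_0\kappa$, and the operators $J_{V_0}=T_0B_h^{-1}P_{V^h}$ are bounded along the sequence.

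\smallskip\noindent\textit{Step 4 (The low local modes).}
Let $E:=J_LB$, which is a projector onto $L$, and let $v\in L$. The operators $J_{V_0}B$ are uniformly bounded projectors onto $V_0$, so $J_{V_0}Bv\to v$ by Lemma~\ref{lem:approx}. Also $S_hBv\to J_FBv=0$, because $L$ and $F$ are $b$-orthogonal. As $L$ is finite-dimensional,
\[
(J_{V_0}+S_h)BJ_L\to J_L\qquad\text{and, taking adjoints,}\qquad J_LB(J_{V_0}+S_h)\to J_L
\]
in norm. Multiplying by $B$ on the right, we obtain $\hT E\to E$ and $E\hT\to E$ in norm. Since $R_hB\to E$ and $E^2=E$, induction on $n$ shows that
\[
(\hT+R_hB)^n-\hT^n\to(2^n-1)E .
\]
Hence $p(\hT+R_hB)-p(\hT)\to(p(2)-p(1))E$ in norm for every fixed polynomial $p$.

Take $p=p_j$, with $j$ as in Lemma~\ref{lem:gm}. This $j$ does not change along the sequence, and $p_j(1)=p_j(2)=0$. So the limit is zero, and Lemma~\ref{lem:gm} eventually yields \eqref{eq:rate}.
\end{proof}

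\begin{remark}[Arbitrary meshes and overlaps]\label{rem:any}
Suppose that $\Lambda k^2\operatorname{diam}(\Omega_i)^2\le2$ for all $i$, and take $S=\sum_{i\ge1}J_{V_i}$, so that $\hT=T$. On $V_i$ we have $k^2\|v\|^2\le\|v\|_a^2/(4\Lambda)$. This gives $\sum_iP_{V_i}\le S\le2\Lambda I$ and $k^2\|Su\|^2\le\frac13a(Su,u)$, hence (H3), while (H2) follows from \eqref{eq:lions}. By Step~1, estimate \eqref{eq:rate} then holds with $\rho_h\eta_h$ in place of $\rho\eta$, for every mesh and overlap such that $B_h$ is invertible and $\rho_h\eta_h^2\le\theta$. Up to the values of the constants, this contains \cite[Theorem~3.1]{DFL}, whose hypotheses give $\eta_h=0$.
\end{remark}

\section{Sharpness of the threshold}\label{sec:sharp}

Throughout this section $\Omega=(0,1)^2$. We use linear elements on a uniform square grid whose cells are each cut by a diagonal, and one layer of overlap. We set $\|T_0\|_{1,k}=\|T\|_{1,k}=\infty$ if $\mathbf B_0$ is singular.

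\begin{proposition}\label{prop:sharp}
Let $\varepsilon\in(0,1)$ and $k_0\ge1$. There are a piecewise constant scalar coefficient, a partition into equal squares, a wavenumber $k\ge k_0$ satisfying Assumption~\ref{ass}, and a threshold $\tau\in(1-\varepsilon,1)$ such that
\[
kH\le\varepsilon,\qquad\rho\,\frac{1-\tau}\tau\le1+\varepsilon,\qquad\text{and}\qquad\|T_0\|_{1,k},\ \|T\|_{1,k}\to\infty\quad\text{as }h\to0 .
\]
Both norms also diverge for every smaller positive threshold. If the bound $1+\varepsilon$ is replaced by $\pi^4/64+\varepsilon$, one can take $A=I$.
\end{proposition}

Thus Theorem~\ref{thm:main} is false for every $\theta>1$. No fixed $\tau<1$ gives a stable coarse solve for all problems, even for the Laplacian with small $kH$. The proposition concerns stability, and we do not claim a lower bound on iteration counts.

\begin{proof}
\textit{Step 1 (The coefficient).}
Let $\alpha$ be a periodic function with cell $Y=(0,1)^2$. Let $\phi$ be the first Dirichlet eigenfunction of $-\nabla\cdot(\alpha\nabla\,\cdot)$ on $Y$, normalised in $L^2$, with eigenvalue $\hat\nu$. Put $\gamma:=(\int_Y\phi)^2$. For $\alpha=1$ we have $\gamma=64/\pi^4$.

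Alternatively, let $\alpha=s^{-2}$ on $Y_s:=(s,1-s)^2$ and $\alpha=1$ elsewhere, with $s\le\frac14$. A test function equal to one on $Y_s$ shows that $\hat\nu\le C/s$. Friedrichs' inequality on $Y\setminus Y_s$ and Poincar\'e's inequality on $Y_s$ show that $\phi$ is within $C(s^2\hat\nu)^{1/2}\le C\sqrt s$ in $L^2$ of a multiple of the indicator function of $Y_s$. Hence $\gamma\to1$ as $s\to0$.

Fix either $\alpha=1$, or $s$ so small that $1/\gamma<1+\varepsilon$. Take $A(x)=\alpha(nx)I$ and the partition into $n^2$ squares of side $1/n$. The first Dirichlet eigenvalue of each square is $\nu=n^2\hat\nu$; denote its normalised eigenfunction by $\phi_i$.

\smallskip\noindent\textit{Step 2 (The wavenumber).}
As $n\to\infty$, each $\mu_j$ converges to the corresponding eigenvalue of the homogenised operator \cite{Kesavan}. By symmetry, this operator is $-\bar\alpha\Delta$ with $\bar\alpha\ge1$. Its eigenvalues $2\pi^2\bar\alpha4^l$, $l\in\mathbb N$, are simple. Fix one that exceeds $k_0^2$, and let $\mu$ be the eigenvalue converging to it, with $L^2$-normalised eigenfunction $u$. Then $\mu$ is bounded and is separated from the other eigenvalues, uniformly for large $n$.

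Let $\cG$, $\cG_\cH$ and $\cG'$ be the Galerkin solution operators of $a$ on $H^1_0(\Omega)$, $\cH$ and $\bigoplus_iV_i'$, regarded as self-adjoint operators on $L^2(\Omega)$. Then $\cG_\cH=\cG-\cG'$, and $\cG'$ has norm $1/\nu$. By first-order perturbation theory, $\cG_\cH$ has an eigenvalue
\[
k^{-2}=\mu^{-1}-(\cG'u,u)+O(\nu^{-2}),
\]
and this defines $k$. Let $\bar u$ be the piecewise mean of $u$. Then $\|u-\bar u\|=O(1/n)$, because $\|\nabla u\|^2\le\mu$. Hence
\[
\nu(\cG'u,u)\ge\sum_i(u,\phi_i)^2=\sum_i(\bar u,\phi_i)^2+O(1/n)=\gamma+O(1/n).
\]
For large $n$ it follows that $0<k^2-\mu=O(n^{-2})$, that $k^2$ is not a Dirichlet eigenvalue of $\Omega$, and that $\rho=\mu/(k^2-\mu)$. Choose $\tau$ so that $K^2=(1-1/n)\nu$. Then $\tau\to1$, $kH\to0$ and
\[
\rho\,\frac{1-\tau}\tau=\frac1{K^2(\mu^{-1}-k^{-2})}\le\frac1\gamma+o(1).
\]
Fix $n$ large. From now on we only use that $K^2<\nu$, which remains true for smaller thresholds, and that $P_\cH GP_\cH$ has the eigenvalue $1$.

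\smallskip\noindent\textit{Step 3 (Functions supported in the overlap).}
We claim that, for small $h$,
\begin{equation}\label{eq:strip}
c_i(v,v)\le\|v\|_{a,\Omega_i}^2\qquad\text{for all }v\in\widetilde V_i\text{ that vanish on }\Omega_i\setminus\omega .
\end{equation}
Such a $v$ vanishes at all nodes of the open square $\Omega_i'$. Let $\Sigma_1$ be the sum of the squares of $v$ at the nodes of $\partial\Omega_i'$ other than the corners. Let $\Sigma_2$ be the sum of the squared differences of $v$ along the grid edges in $\partial\Omega_i'$. On this mesh the Dirichlet integral is the sum of the squared differences along horizontal and vertical edges, so $\|v\|_{a,\Omega_i}^2\ge\Sigma_1+\Sigma_2$.

The function $\Xi_iv$ equals $v/2$ at the side nodes, $v/4$ at the corners, and zero at all other nodes. For small $h$ we have $A=I$ on its support. The edges normal to the sides at side nodes contribute at most $\frac12\Sigma_1$ to $\|\Xi_iv\|_a^2$. An edge between two side nodes contributes a quarter of its term in $\Sigma_2$. Now consider a corner with value $y$ and an adjacent side node with value $x$. The edge joining them and one outward edge at the corner contribute at most
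\[
\Bigl(\frac y4-\frac x2\Bigr)^2+\Bigl(\frac y4\Bigr)^2=\frac18\bigl(x^2+(y-x)^2\bigr).
\]
Altogether, $\|\Xi_iv\|_a^2\le\frac58(\Sigma_1+\Sigma_2)$. Since $\|\Xi_iv\|^2\le Ch^2(\Sigma_1+\Sigma_2)$, the claim follows.

\smallskip\noindent\textit{Step 4 (Weak limits of coarse functions).}
Let $z=\sum_i\Xi_ip_i\in V_0$ with $p_i\in\operatorname{ran}\Pi_i$ and $\|z\|_a\le1$. Fix $i$ and expand $p_i=\sum_l\zeta_l\psi_l$ in $c_i$-orthonormal eigenfunctions of \eqref{eq:evp}, with eigenvalues $\lambda_l<\tau$. The function $v:=p_i-z|_{\Omega_i}$ vanishes on $\Omega_i\setminus\omega$. By \eqref{eq:strip},
\[
a_{\Omega_i}(p_i,v)=c_i\Bigl(\sum_l\lambda_l\zeta_l\psi_l,\,v\Bigr)\le\sqrt\tau\,\|p_i\|_{a,\Omega_i}\|v\|_{a,\Omega_i}.
\]
Hence $1\ge\|p_i-v\|_{a,\Omega_i}^2\ge(1-\tau)\|p_i\|_{a,\Omega_i}^2$.

Put $\nu_l:=k^2\lambda_l/(1-\lambda_l)$, so that $\nu_l\le K^2\lambda_l/\tau\le K^2$. Define $z^{(0)}:=z$ and $z^{(m)}:=\Xi_i\sum_l\nu_l^m\zeta_l\psi_l$ for $m\ge1$. Then
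\[
\|z^{(m)}\|_{1,k}^2\le\frac{K^{4m}}\tau\sum_l\lambda_l\zeta_l^2\le\frac{K^{4m}}{\tau(1-\tau)}\qquad(m\ge1).
\]
Testing \eqref{eq:evp} with $y\in V_i^\circ$ gives $a(z^{(m)},y)=(z^{(m+1)},y)$ for all $m\ge0$.

Let $h\to0$ and pass to a diagonal subsequence along which every $z^{(m)}$ has a weak limit $z_\infty^{(m)}$. Then $z_\infty^{(m)}\in V_i'$ for $m\ge1$, and $a(z_\infty^{(m)},y)=(z_\infty^{(m+1)},y)$ for all $y\in V_i'$. Iterating this identity, we obtain
\[
\|P_{V_i'}z_\infty^{(0)}\|_a\le\nu^{-m}\|z_\infty^{(m)}\|_a\le C(K^2/\nu)^m\qquad\text{for all }m\ge1 .
\]
Since $K^2<\nu$, the left-hand side is zero. Thus all weak limit points of bounded coarse functions lie in $\cH$.

\smallskip\noindent\textit{Step 5 (Conclusion).}
By Step~4, Lemma~\ref{lem:approx}, (F1) and (F2), we have $P_{V_0}GP_{V_0}\to P_\cH GP_\cH$ in norm. The limit has the eigenvalue $1$, so $\|J_{V_0}\|_a\to\infty$. Since $J_{V_0}=T_0B_h^{-1}P_{V^h}$ and $\rho_h\to\rho<\infty$, it follows that $\|T_0\|_{1,k}\to\infty$. The local operators $T_i$ remain bounded because $kH\le\varepsilon$. Hence $\|T\|_{1,k}\to\infty$ as well.
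\end{proof}

\section{A fixed threshold and a coarse space of nearly minimal size}\label{sec:wide}

Under \eqref{eq:new}, the bound in Lemma~\ref{lem:dim} contains the number of overlap nodes and a term of order at least $k^d\rho^{d/2}$. We now show that neither term is inherent in SPD eigenproblems. We begin with a benchmark, proved by the continuation argument used in \cite{Wathen}.

\begin{lemma}[Lower bound]\label{lem:lower}
Let $\mathbf B$ be invertible with $n_-$ negative eigenvalues. Let $\mathbf M^{-1}=\mathbf E_0\mathbf X\mathbf E_0^\top+\mathbf S$, where $\mathbf X$ is symmetric and $\mathbf S$ is symmetric positive semi-definite. If $\mathbf M^{-1}\mathbf B$ has no eigenvalue in $(-\infty,0]$, then $\dim V_0\ge n_-$.
\end{lemma}

\begin{proof}
The symmetric matrix $\mathbf M^{-1}+x\mathbf B^{-1}$ is invertible for all $x\ge0$, so its number of negative eigenvalues is constant. This number equals $n_-$ for large $x$ and is at most $\dim V_0$ for $x=0$.
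\end{proof}

On sufficiently fine meshes, $n_-=\cN(\Omega,k)$. The lemma covers every field-of-values theory with positive definite local problems, including \cite{CW,Bootland,DFL,Hk}. It does not cover indefinite or impedance local solves.

\subsection{The preconditioner}

Let $\ell>0$, and let $\xi_1,\dots,\xi_N\ge0$ be Lipschitz functions on $\overline\Omega$ with
\[
\sum_i\xi_i=1,\qquad|\nabla\xi_i|\le1/\ell,\qquad\{x\in\Omega:\dist(x,\supp\xi_i)<\ell\}\subset\Omega_i .
\]
The overlap is thus of width at least $\ell$. We drop the weight $\Xi_i$ from \eqref{eq:evp} and impose Dirichlet conditions:
\begin{equation}\label{eq:evp2}
p\in V_i:\qquad a(p,v)=\lambda(p,v)_{1,k}\quad\text{for all }v\in V_i .
\end{equation}
With $I_h$ the nodal interpolant, let $V_0^*$ be spanned by the functions $I_h(\xi_ip)$ with $\lambda<\tau$, for $i=1,\dots,N$. Using $V_0^*$ as the coarse space, define
\begin{equation}\label{eq:prec2}
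\mathbf M_*^{-1}:=\mathbf E_0\mathbf B_0^{-1}\mathbf E_0^\top+\frac1{2\Lambda}\sum_{i=1}^N\mathbf E_i\bigl(\mathbf E_i^\top\mathbf D_k\mathbf E_i\bigr)^{-1}\mathbf E_i^\top .
\end{equation}
All local problems are now SPD, whatever the size of the subdomains. Put
\[
\Gamma_i:=\{x\in\Omega_i:\dist(x,\Omega\setminus\Omega_i')<\ell\}.
\]

\begin{theorem}\label{thm:wide}
Let $\tau\in(\frac12,1)$. There are $C\ge1$ and $q\in(0,1)$, depending only on $\tau$ and $\Lambda$, and a constant $C_*>0$, depending only on $\tau$, $d$, the polynomial degree and the shape regularity, such that the following holds. Let Assumption~\ref{ass} hold, let $\mathbf B$ be invertible, let $kh\le1$, and let
\begin{equation}\label{eq:ell}
\ell\ge C_*\frac{\sqrt{\amax}}k\log(Nk\rho_h).
\end{equation}
\begin{enumerate}
\item[\textup{(i)}] The matrix $\mathbf B_0$ is invertible, $\mathbf M_*^{-1}\mathbf B$ has no eigenvalue in $(-\infty,0]$, and GMRES satisfies $\|\mathbf r^{(m)}\|_{\mathbf D_k}\le Cq^m\|\mathbf r^{(0)}\|_{\mathbf D_k}$.
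\item[\textup{(ii)}] $\dim V_0^*\le C_d\Lambda K^d$, where $K$ is given by \eqref{eq:eta} and $C_d$ depends only on $d$.
\item[\textup{(iii)}] Fix $\Omega$, $A$ and $\tau$, and let $k\to\infty$ through configurations as above with $\sum_i|\Gamma_i|\to0$. Then
\[
\limsup\frac{\dim V_0^*}{\cN(\Omega,k)}\le\Bigl(\frac\tau{1-\tau}\Bigr)^{d/2}.
\]
\end{enumerate}
\end{theorem}

The bound in (iii) tends to one as $\tau\downarrow\frac12$, which matches Lemma~\ref{lem:lower}. The contrast and the distance to resonance enter the theorem only through the overlap width \eqref{eq:ell}. For cubes of side $H$ with overlap $O(\ell)$ we have $\sum_i|\Gamma_i|=O(\ell/H)$. So if $\rho_h$ is polynomially bounded in $k$, then $H\sim k^{-1}\log^2k$ is admissible in (iii).

\subsection{Approximation of the low frequencies}

Put $\varpi:=\sqrt{\amax}/k$, so that $h\le\varpi$. Let $0\le\xi\le1$ be Lipschitz with $|\nabla\xi|\le1/r$, let $v\in V^h$, and let $\sigma$ be an element. Subtracting a constant from $\xi$ and using an inverse inequality, we get
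\[
\|I_h(\xi v)-\xi v\|_{1,k,\sigma}+\sqrt{\amax}\,\|v\nabla\xi\|_\sigma\le C_I\,\frac\varpi r\,k\|v\|_\sigma,
\]
where $C_I\ge1$ depends only on $d$, the degree and the shape regularity. Fix $r:=16C_I\varpi$. Then
\begin{equation}\label{eq:interp}
\|I_h(\xi v)-\xi v\|_{1,k,\sigma}+\sqrt{\amax}\,\|v\nabla\xi\|_\sigma\le\tfrac1{16}\|v\|_{1,k,\sigma},\qquad\|I_h(\xi v)\|_{1,k,\sigma}\le2\|v\|_{1,k,\sigma}.
\end{equation}
For large $C_*$ we have $\ell>r$, so \eqref{eq:interp} applies to each $\xi_i$.

For $u\in V^h$ define $Qu\in V^h$ and $Q_iu\in V_i$ by
\[
(Qu,v)_{1,k}=k^2(u,v)\quad(v\in V^h),\qquad(Q_iu,v)_{1,k}=k^2(u,v)\quad(v\in V_i).
\]
Both operators are contractions in $\|\cdot\|_{1,k}$. We have $Q=G_h(I+G_h)^{-1}$, and the eigenvalues of $Q_i$ on $V_i$ are $1-\lambda$, with $\lambda$ as in \eqref{eq:evp2}. Put $\Delta:=(\tau-\frac12)/3$. Let $U$ be the spectral subspace of $Q$ for the eigenvalues that are at least $\frac12-\Delta$.

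\begin{lemma}\label{lem:low}
If $C_*$ is large enough, then for every $u\in U$ there is $z\in V_0^*$ with
\[
\|u-z\|_{1,k}\le(8k^2\rho_h)^{-1}\|u\|_{1,k}.
\]
\end{lemma}

\begin{proof}
Normalise $\|u\|_{1,k}=1$, fix $i$, and let $R$ be the largest integer with $(2R+1)r<\ell$. For $0\le s\le R$, let $D_s\subset\overline{\Omega_i}$ be the union of the elements at distance at most $2sr$ from $\supp\xi_i$.

\smallskip\noindent\textit{Step 1 (Locality of powers).}
Put $y_j:=(Q^j-Q_i^j)u$ and $e(j,s):=\|y_j\|_{1,k,D_s}$. Then $y_0=0$, $e(j,s)\le2$, and
\[
(y_{j+1},v)_{1,k}=k^2(y_j,v)\qquad\text{for all }v\in V_i .
\]
For $s<R$, take a cut-off $\xi$ of slope $1/r$ that equals one up to distance $(2s+1)r$ from $\supp\xi_i$ and vanishes beyond distance $(2s+2)r$. Then $\xi=1$ on $D_s$, and $v:=I_h(\xi y_{j+1})\in V_i$ is supported in $D_{s+1}$. By the product rule and \eqref{eq:interp},
\begin{align*}
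e(j+1,s)^2&\le\int_\Omega\xi\,\bigl(A\nabla y_{j+1}\cdot\nabla y_{j+1}+k^2y_{j+1}^2\bigr)\le(y_{j+1},v)_{1,k}+\tfrac1{16}e(j+1,s+1)^2\\
&\le2\,e(j,s+1)\,e(j+1,s+1)+\tfrac1{16}e(j+1,s+1)^2 .
\end{align*}
Hence $e(j+1,s)\le\frac14e(j+1,s+1)+4e(j,s+1)$. Induction, upwards in $j$ and downwards in $s$, gives
\begin{equation}\label{eq:loc}
e(j,s)\le2\cdot16^j\,2^{s-R}.
\end{equation}

\smallskip\noindent\textit{Step 2 (A polynomial filter).}
Let $n:=\lfloor R/7\rfloor$, which is positive for large $C_*$, and let $g_*:=\frac12-2\Delta>\frac16$. Define
\[
f(g):=\sum_{j\ge g_*n}\binom njg^j(1-g)^{n-j}.
\]
This is the probability that a binomial random variable with parameters $n$ and $g$ is at least $g_*n$. Markov's inequality gives $0\le f(g)\le6g$ on $[0,1]$. Hoeffding's inequality \cite{Hoeffding} gives
\[
f(g)\le e^{-2n\Delta^2}\quad\text{for }g\le g_*-\Delta=1-\tau,\qquad1-f(g)\le e^{-2n\Delta^2}\quad\text{for }g\ge g_*+\Delta=\tfrac12-\Delta .
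\]
The absolute values of the monomial coefficients of $f$ sum to at most $3^n$. Together with \eqref{eq:loc}, these bounds yield
\[
\|u-f(Q)u\|_{1,k}\le e^{-2n\Delta^2},\qquad\|f(Q)u-f(Q_i)u\|_{1,k,D_0}\le2\cdot48^n2^{-R}\le2e^{-n\Delta^2}.
\]

\smallskip\noindent\textit{Step 3 (Truncation and assembly).}
Since $f(0)=0$, we have $f(Q_i)u=\sum_pf(g_p)(u,p)\,p$. The sum runs over $L^2$-orthonormal eigenfunctions of \eqref{eq:evp2}, with $g_p=1-\lambda_p$ and $\|p\|_{1,k}^2=k^2/g_p$. Let $u_i$ be the part of this sum with $\lambda_p<\tau$. Then
\[
\|f(Q_i)u-u_i\|_{1,k}^2=\sum_{g_p\le1-\tau}\frac{f(g_p)^2}{g_p}\,k^2(u,p)^2\le6e^{-2n\Delta^2}.
\]
Altogether, $\|u-u_i\|_{1,k,D_0}\le6e^{-n\Delta^2}$. Put $z:=\sum_iI_h(\xi_iu_i)\in V_0^*$. Then $u-z=\sum_iI_h(\xi_i(u-u_i))$, and \eqref{eq:interp} gives $\|u-z\|_{1,k}\le12Ne^{-n\Delta^2}$. By \eqref{eq:ell}, this is at most $(8k^2\rho_h)^{-1}$ if $C_*$ is large.
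\end{proof}

\subsection{Proof of Theorem~\ref{thm:wide}}

\begin{proof}
\textit{(i)} Let $w\in V^h$ be orthogonal to $V_0^*$, and split $w=w_U+w'$ with $w_U\in U$ and $w'\perp U$. Since $k\ge1$ and $\mu_1\ge1$, we have $\|w_U\|_{1,k}\le2k\|w_U\|_a$. Lemma~\ref{lem:low} gives
\[
\|w_U\|_a^2=a(w,w_U)\le(8k^2\rho_h)^{-1}\|w\|_a\|w_U\|_{1,k},\qquad\text{hence}\qquad\|w_U\|_{1,k}\le\frac{\|w\|_a}{2\rho_h}.
\]
On $U^\perp$ we have $2\Delta I\le B_h\le I$, and on $U$ we have $|B_h|^{-1}\le\rho_hI$. Therefore
\[
a(B_h^{-1}w,w)\ge\|w'\|_a^2-\rho_h\|w_U\|_a^2\ge\tfrac12\|w\|_a^2 .
\]
The other two bounds in (H1) follow in the same way, with $M=\kappa=1+1/\Delta$. We also obtain $\|w\|_{1,k}\le2\|w\|_a$.

The matrix $\mathbf M_*^{-1}\mathbf B$ represents $T_0+SB_h$ with $S=\frac1{2\Lambda}\sum_iS_i$. Here $S_iu\in V_i$ is defined by $(S_iu,v)_{1,k}=a(u,v)$ for all $v\in V_i$. The operator $S_i(I+G_h)$ is the $(\cdot,\cdot)_{1,k}$-orthogonal projector onto $V_i$. Hence $S(I+G_h)$ has its spectrum in $[0,\frac12]$, so that $S^{1/2}(I+G_h)S^{1/2}\le\frac12I$. This gives (H3).

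Finally, $w=\sum_iI_h(\xi_iw)$, and \eqref{eq:interp} gives
\[
\|w\|_a^2=\sum_i\bigl(S_iw,I_h(\xi_iw)\bigr)_{1,k}\le\bigl(2\Lambda\,a(Sw,w)\bigr)^{1/2}\cdot4\sqrt\Lambda\,\|w\|_a .
\]
Thus (H2) holds with $\beta=1/(32\Lambda^2)$. Proposition~\ref{prop:abs} and Lemma~\ref{lem:gm} now prove (i).

\smallskip\noindent\textit{(ii)} In \eqref{eq:evp2}, the condition $\lambda<\tau$ is equivalent to $\|p\|_a<K\|p\|$. By the min-max principle, $\dim V_0^*\le\sum_i\cN(\Omega_i,K)$. Since $A\ge I$, the Li--Yau inequality \cite{LiYau} gives $\cN(D,s)\le C_d|D|s^d$ for every bounded open set $D$. It remains to note that $\sum_i|\Omega_i|\le\Lambda$.

\smallskip\noindent\textit{(iii)} We use the IMS localisation formula. Put $\psi:=\frac\pi2\min\{1,\dist(\cdot,\Omega\setminus\Omega_i')/\ell\}$. The map $v\mapsto(v\sin\psi,v\cos\psi)$ sends $H^1_0(\Omega_i)$ into $H^1_0(\Omega_i')\times H^1_0(\Gamma_i)$ and preserves the $L^2$ norm. Moreover,
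\[
\|v\sin\psi\|_a^2+\|v\cos\psi\|_a^2=\|v\|_a^2+\int_\Omega v^2A\nabla\psi\cdot\nabla\psi .
\]
With $K_1^2:=K^2+\pi^2\amax/(4\ell^2)$, the min-max principle gives $\cN(\Omega_i,K)\le\cN(\Omega_i',K_1)+\cN(\Gamma_i,K_1)$. The sets $\Omega_i'$ are disjoint, so
\[
\dim V_0^*\le\cN(\Omega,K_1)+C_dK_1^d\sum_i|\Gamma_i| .
\]
By \eqref{eq:ell}, $K_1/K\to1$ as $k\to\infty$. For bounded measurable, uniformly elliptic coefficients, Weyl's law states that $s^{-d}\cN(\Omega,s)$ has a finite positive limit as $s\to\infty$ \cite{BS}. Since $(K/k)^d=(\tau/(1-\tau))^{d/2}$, the claim follows.
\end{proof}

\section{Conclusion and discussion}

Table~\ref{tab} compares the conditions. For the unmodified $\Delta_k$-GenEO method with thin overlap, stability is decided by the position of $\tau$ within $(0,1)$, and the subdomain diameter need not be small. With wide overlap and SPD local solves, a fixed threshold is enough, and the coarse space can be asymptotically almost as small as the inertia of the problem permits.

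\begin{table}[h]
\centering\small
\caption{Sufficient conditions for a robust GMRES rate. The second row assumes non-resonant subdomains and allows a delay of $O(\log\rho)$ iterations.}\label{tab}
\begin{tabular}{lllll}
\toprule
& Threshold & Diameter & Overlap and mesh & Coarse dimension\\
\midrule
\cite[Theorem~3.1]{DFL} & $\tau\gtrsim(1+\Cs)^2k^2$ & $H\lesssim k^{-1}$ & $h$ small & $\dim V^h$\\
Theorem~\ref{thm:main} & $\rho/(1+\rho)<\tau<1$ & any & $h,\delta$ small & $\le n_\omega+(K/\pi)^d$\\
Theorem~\ref{thm:wide} (variant) & fixed $\tau\in(\frac12,1)$ & any & \eqref{eq:ell}, $kh\le1$ & $O(k^d)$\\
\bottomrule
\end{tabular}
\end{table}

Several questions remain open. We have not quantified $h_1$ in Theorem~\ref{thm:main}, and we have no lower bound on iteration counts when \eqref{eq:cond} fails. The overlap in Theorem~\ref{thm:wide} is measured in the longest wavelength of the medium, which is wasteful when the contrast is high. Finally, Proposition~\ref{prop:abs} relies on the symmetry of $b$, so absorbing boundary conditions would need a different argument.

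\end{document}
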